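\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Zm}{\mathbb{Z}_m}
\newcommand{\wL}{w^{\textnormal{L}}}
\newcommand{\dL}{d^{\textnormal{L}}}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{Counting $t$-Lee-Error-Correcting Codes by Induction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H_m(n,t)$ be the sphere packing bound for $t$-Lee-error-correcting codes in $\Zm^n$, and let $\theta_m$ be the average Lee weight on $\Zm$. A theorem of Willenborg, Horlemann and Weger states that, for fixed $m$ and $1\le t\le 10\sqrt{\theta_m n}$, there are at most $2^{(1+o(1))H_m(n,t)}$ such codes as $n\to\infty$. We give a short, self-contained proof. One induction replaces the container algorithms, and a pigeonhole argument replaces all computations with Lee volumes. For every $m\ge2$ and $1\le t\le n/8$, the proof gives the bound with $768\,t(\log_2 n)^2/n$ in place of $o(1)$.
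\end{abstract}

\section{Introduction}

Sapozhenko asked how many codes of a given length correct $t$ errors. If $H$ denotes the sphere packing bound and a perfect code exists, then its subsets already provide $2^H$ codes, so $2^{(1+o(1))H}$ is the natural upper bound to aim for. In the binary Hamming metric, Balogh, Treglown and Wagner \cite{BTW} proved it for $t=o(n^{1/3}(\log n)^{-2/3})$. Dong, Mani and Zhao \cite{DMZ} extended it to every fixed alphabet size $q$ and $t\le(1-q^{-1})n-C_q\sqrt{n\log n}$, treating the range $t\le10\sqrt n$ by graph containers. Willenborg, Horlemann and Weger \cite{WHW} adapted their approach to the Lee metric on $\Zm^n$. The main theorem of \cite[Section~3]{WHW} is the bound $2^{(1+o(1))H}$ for fixed $m$ and $1\le t\le10\sqrt{\theta_m n}$, where $\theta_m$ is the average Lee weight on $\Zm$.

The argument in \cite{WHW} starts from exact formulae for the volumes of Lee balls and derives estimates for their ratios and intersections. It continues with several supersaturation results, one of which splits the nodes into two classes that are counted separately. It ends with two container algorithms, one for $t<60$ and one for $t\ge60$.

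Our proof has two steps. Intersect the ball of radius $t$ with each of its translates, divide the sizes by the volume of the ball, and sort the resulting numbers as $1=\omega_1\ge\omega_2\ge\cdots$. We show by induction that the binary logarithm of the number of codes is at most
\[
H\sum_{j\ge1}\omega_j\,\frac{\log_2(j+1)}{j}.
\]
The term $j=1$ contributes exactly $H$. For $t\le n/8$, the invariance of the ball under permutations of the coordinates shows that the other terms contribute $O(Ht(\log n)^2/n)$. This proves the theorem of \cite{WHW}. It also gives the same conclusion for all $t=o(n/(\log n)^2)$, uniformly in $m$.

Several ingredients come from earlier work. Branching on a node of large degree is the basic step of the algorithm of Kleitman and Winston \cite{KW}. We find such a node by the double count of \cite[Lemma~5.3]{BTW}, which is also used in \cite{DMZ,WHW}. Samotij \cite[Section~3.1]{Sam} points out that the Kleitman--Winston bound improves if one follows the degree through dyadic ranges of the number of remaining nodes, and our induction can be seen as a continuous form of this idea. Inductions on the deletion recurrence for independent sets are standard (see, e.g., \cite{GZ}), as is the use of a potential function to solve a branching recurrence \cite{FK}. Intersection bounds of the same shape as ours appear in \cite{DMZ,WHW}, and Kim, Liu and Tran \cite{KLT} estimate intersections by sampling a random point of a ball. What we add is the inequality displayed above and the short route from it to the theorem. No result of these papers is assumed.

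Section~\ref{sec:pre} fixes the notation and bounds the numbers $\omega_j$. Section~\ref{sec:number} contains the induction and the main theorem. Section~\ref{sec:concl} explains where the saving comes from and comments on the Hamming metric.

\section{Preliminaries}\label{sec:pre}

Let $m\ge2$ and $n,t\ge1$ be integers, let $\Zm:=\mathbb Z/m\mathbb Z$ and $[n]:=\{1,\dots,n\}$, and put $N:=m^n$. The unit vectors of $\Zm^n$ are $e_1,\dots,e_n$, and $\supp(x):=\{i\in[n]:x_i\ne0\}$. From now on $\log$ is the binary logarithm and $\ln$ is the natural one.

\subsection{Lee Metric Codes}

\begin{definition}
The \emph{Lee weight} of a residue $a\in\{0,\dots,m-1\}$ is $\wL(a):=\min\{a,m-a\}$, and $\theta_m$ is its average over $\Zm$. For $x,y\in\Zm^n$ put $\wL(x):=\sum_i\wL(x_i)$ and $\dL(x,y):=\wL(x-y)$. A \emph{$t$-Lee-error-correcting code} is a subset of $\Zm^n$ in which any two distinct elements $x,y$ satisfy $\dL(x,y)\ge2t+1$.
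\end{definition}

Sets with fewer than two elements count as codes. We write
\[
B:=\{z\in\Zm^n:\wL(z)\le t\},\qquad H:=H_m(n,t):=\frac{N}{|B|}
\]
for the ball of radius $t$ around $0$ and the \emph{sphere packing bound}.

\subsection{Intersections of Lee Metric Balls}

\begin{definition}
The \emph{overlap} at $y\in\Zm^n$ is
\[
\omega(y):=\frac{|B\cap(y+B)|}{|B|}.
\]
We list these $N$ numbers, with multiplicity, as $1=\omega_1\ge\omega_2\ge\dots\ge\omega_N\ge0$.
\end{definition}

By the triangle inequality, $\omega(y)=0$ if $\wL(y)>2t$. Since $|B\cap(y+B)|$ counts the pairs in $B\times B$ with difference $y$, we have $\omega_1+\dots+\omega_N=|B|$.

\begin{lemma}\label{lem:overlap}
Let $t\le n/8$ and $\rho:=4t/n\le1/2$.
\begin{enumerate}
\item[(i)] If $|\supp(y)|=h\ge1$, then $\omega(y)\le\rho^{\lceil h/2\rceil}$.
\item[(ii)] If $k\ge0$ is an integer and $n^{4k}<j\le N$, then $\omega_j\le\rho^{k+1}$.
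\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $r:=\lceil h/2\rceil$, and let $A$ be the set of vectors in $B$ that are nonzero in at least $r$ positions of $\supp(y)$. If $z\in B\cap(y+B)$, then $z$ and $z-y$ lie in $B$, and in each position of $\supp(y)$ at least one of them is nonzero. So one of them lies in $A$, which gives $|B\cap(y+B)|\le2|A|$.

The support of a uniformly random element of $B$ has some size $s\le t$. Given $s$, it is a uniformly random $s$-subset of $[n]$, because $B$ is invariant under permutations of the coordinates. It then contains a prescribed $r$-set with probability $\binom sr/\binom nr\le(t/n)^r$. A union bound over the $r$-subsets of $\supp(y)$ yields
\[
\omega(y)\le\frac{2|A|}{|B|}\le2\binom hr\Big(\frac tn\Big)^r\le2^h\Big(\frac tn\Big)^r\le\rho^r.
\]

(ii) Suppose that $\omega(y)>\rho^{k+1}$. Then $\wL(y)\le2t$, and $|\supp(y)|\le2k$ by (i). Hence $y$ is a sum of $2k$ elements of the set $\{ae_i: i\in[n],\ -2t\le a\le2t\}$, whose size is at most $4tn+1\le n^2$. Thus at most $n^{4k}$ of the overlaps exceed $\rho^{k+1}$.
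\end{proof}

\begin{remark}
In \cite[Section~2.2]{WHW} the size of the intersection of two balls is treated as a function of the Lee distance between their centers. This is not valid in general. For $m\ge5$, $n\ge2$ and $t=1$, both $2e_1$ and $e_1+e_2$ have Lee weight $2$, but $B\cap(2e_1+B)=\{e_1\}$ and $B\cap(e_1+e_2+B)=\{e_1,e_2\}$. Our proof does not need such a property.
\end{remark}

\section{The Number of $t$-Lee-Error-Correcting Codes}\label{sec:number}

Let $G$ be the graph on $\Zm^n$ in which distinct nodes are adjacent if their Lee distance is at most $2t$. Its independent sets are the $t$-Lee-error-correcting codes. For $U\subseteq\Zm^n$, let $i(U)$ be the number of these codes that are contained in $U$. Put
\[
s_d:=H(\omega_1+\dots+\omega_d)\qquad(0\le d\le N),
\]
so that $0=s_0\le s_1\le\dots\le s_N=N$. We first show that a large set contains a node with many neighbours in that set.

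\begin{lemma}[Supersaturation]\label{lem:supersat}
Every nonempty $U\subseteq\Zm^n$ contains a node $u$ such that the set $D:=\{x\in U:\dL(x,u)\le2t\}$ satisfies $|U|\le s_{|D|}$.
\end{lemma}

\begin{proof}
For $z\in\Zm^n$, let $c(z)$ be the number of $u\in U$ with $z\in u+B$. Then $\sum_zc(z)=|U||B|$, and the Cauchy--Schwarz inequality gives
\[
\sum_{u\in U}\sum_{x\in U}\omega(x-u)=\frac1{|B|}\sum_{z}c(z)^2\ge\frac{|U|^2|B|}{N}=\frac{|U|^2}{H}.
\]
Hence some $u\in U$ satisfies $|U|\le H\sum_{x\in U}\omega(x-u)$. Only the terms with $x\in D$ can be nonzero. They are overlaps at $|D|$ distinct vectors, so their sum is at most $\omega_1+\dots+\omega_{|D|}$.
\end{proof}

For integers $d\ge1$ define
\[
g_d:=\frac{\log(d+1)}{d}.
\]
We have $g_1=1$, and $g_d$ decreases with $d$ because the logarithm is concave. Moreover $(1+1/d)^d\le d+1$: equality holds for $d=1$, and for $d\ge2$ the left side is less than $3$. This means that $2^{g_d}\ge1+1/d$, and therefore
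\begin{equation}\label{eq:branch}
2^{-g_d}+2^{-dg_d}\le\frac d{d+1}+\frac1{d+1}=1.
\end{equation}

\begin{proposition}\label{prop:count}
For all $m\ge2$ and $n,t\ge1$ we have
\[
\log i(\Zm^n)\le H\sum_{j=1}^N\omega_jg_j.
\]
\end{proposition}

\begin{proof}
Let $\varphi:[0,N]\to\mathbb R$ be the continuous function with $\varphi(0)=0$ that is linear with slope $g_j$ on each interval $[s_{j-1},s_j]$ of positive length. Then $\varphi(N)=H\sum_j\omega_jg_j$, so it suffices to prove that
\[
i(U)\le2^{\varphi(|U|)}\qquad\text{for all }U\subseteq\Zm^n.
\]
We use induction on $s:=|U|$. For $s=0$ both sides equal $1$. For $s\ge1$, take $u$ and $D$ from Lemma~\ref{lem:supersat} and let $d:=|D|$, so that $1\le d\le s\le s_d$. All slopes of $\varphi$ on $[0,s]$ are then at least $g_d$, whence
\[
\varphi(s-1)\le\varphi(s)-g_d\qquad\text{and}\qquad\varphi(s-d)\le\varphi(s)-dg_d.
\]
A code in $U$ either avoids $u$, or consists of $u$ and a code in $U\setminus D$. By the induction hypothesis and \eqref{eq:branch},
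\[
i(U)\le i(U\setminus\{u\})+i(U\setminus D)\le2^{\varphi(s)}\big(2^{-g_d}+2^{-dg_d}\big)\le2^{\varphi(s)}.\qedhere
\]
\end{proof}

It remains to insert the bound on the overlaps.

\begin{theorem}\label{thm:main}
Let $m\ge2$ and $1\le t\le n/8$. The number of $t$-Lee-error-correcting codes in $\Zm^n$ is at most
\[
2^{(1+\varepsilon)H_m(n,t)},\qquad\text{where }\ \varepsilon:=\frac{768\,t(\log n)^2}{n}.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:count} and $\omega_1g_1=1$, it suffices to show that $\sum_{j=2}^N\omega_jg_j\le\varepsilon$. For every integer $M\ge3$,
\[
\sum_{j=2}^Mg_j\le\log(M+1)\ln M=\ln(M+1)\log M\le(\log M)^2.
\]
Split the indices $2\le j\le N$ into the blocks $n^{4(k-1)}<j\le n^{4k}$, where $k\ge1$. On the $k$-th block, Lemma~\ref{lem:overlap}(ii) gives $\omega_j\le\rho^k\le2^{1-k}\rho$, where $\rho=4t/n$. Therefore
\[
\sum_{j=2}^N\omega_jg_j\le\sum_{k\ge1}2^{1-k}\rho\,(4k\log n)^2=192\,\rho\,(\log n)^2=\varepsilon,
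\]
since $\sum_{k\ge1}k^22^{1-k}=12$.
\end{proof}

In particular, the bound $2^{(1+o(1))H_m(n,t)}$ holds whenever $n\to\infty$ and $t=o(n/(\log n)^2)$, however $m$ varies with $n$. The main theorem of \cite{WHW} is a special case.

\begin{corollary}
Fix $m\ge2$. As $n\to\infty$, the number of $t$-Lee-error-correcting codes in $\Zm^n$ is at most $2^{(1+o(1))H_m(n,t)}$, uniformly for $1\le t\le10\sqrt{\theta_mn}$.
\end{corollary}

\begin{proof}
For large $n$, every such $t$ is at most $n/8$. Theorem~\ref{thm:main} then applies with $\varepsilon\le7680\sqrt{\theta_m/n}\,(\log n)^2$, which tends to $0$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

The container proof in \cite{WHW} counts the nodes selected by the algorithm as an arbitrary small subset of $\Zm^n$. This costs on the order of $t\log n$ bits per node, and the finer supersaturation results are needed to make the selected set small enough. In \eqref{eq:branch}, selecting a node that removes $d$ nodes costs only $\log(d+1)$ bits. A selection is thus expensive only if it removes many nodes, and Lemma~\ref{lem:supersat} is enough at every stage.

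The proof also applies to the Hamming metric on an alphabet of size $2\le q\le n$, identified with $\mathbb Z_q$. The only change is in Lemma~\ref{lem:overlap}(ii), where one uses the $(q-1)n+1\le n^2$ vectors of Hamming weight at most $1$. So Theorem~\ref{thm:main} holds there with the same $\varepsilon$. For fixed $q$, this covers the range $t\le10\sqrt n$ that is treated by containers in \cite{DMZ}.

For larger $t$, both \cite{DMZ} and \cite{WHW} give the stronger bound $2^{o(H)}$, in the Lee metric for fixed $m$ and $10\sqrt{\theta_mn}<t<n^{4/5}$. These are separate results, based on the Elias bound for the size of a code, and we do not reprove them here.

\end{document}
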